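# Global existence of the P²GD gradient flow on the double cone: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected projected-gradient descent (P²GD) minimizes a function over matrices of bounded rank. It may converge to a nonstationary point while its stationarity measure tends to zero, an event called an *apocalypse*. For a model problem on the double cone, Tavier proved that the continuous-time limit of P²GD, started on the upper nappe outside a single ray, never reaches the apex in finite time. This note derives the full theorem from one identity: in cylindrical coordinates, $e^t z\sin(\theta/2)$ is constant along the flow. The identity also gives the exact rate of approach to the apex, and it extends to symmetric matrices of any order and rank.

**Keywords:** low-rank optimization, apocalypse, gradient flow, global existence, first integral.

## 1 Introduction

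Many estimation problems ask for a matrix that fits given data and has rank at most $r$. The feasible set is singular wherever the rank is less than $r$, and a descent method can be drawn to such a point even though a descent direction exists there. This note concerns the smallest symmetric instance: $2\times2$ matrices of rank at most one, which form a double cone in $\mathbb R^3$.

### 1.1 Earlier work and research question

P²GD is due to Schneider and Uschmajew [1]. Levin, Kileel, and Boumal [2] defined apocalypses and showed that P²GD can follow one. In an unpublished manuscript [3], known to us only through [4], Olikier reduced the continuous-time limit of P²GD on the double cone to a planar system and left its global existence open.

Tavier settled that question [4, Thm. 4.7]. The proof reduces to $\theta\in(0,\pi)$ by symmetry, takes the height $z$ as the independent variable, and distinguishes two cases according to the limit of $\theta$. In the harder case, a trigonometric lemma leads to an estimate $\pi-\theta\le Kz^\alpha$ with $\alpha>1/2$, which then feeds a Grönwall argument.

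Hou, Li, and Zhang [5, Lemma 2.7] had earlier proved global existence of the same matrix flow when the target and the initial matrix are both positive semidefinite. They use the inequality $\dot\sigma_r\ge-\sigma_r$ for the smallest nonzero singular value. In the present problem the target has the opposite sign and that inequality is reversed, so their argument does not apply.

We therefore look for another quantity that bounds $z$ from below and whose decay can be controlled. Conserved quantities are a familiar tool for gradient flows of matrix factorizations [6]. We have not found the one used here in earlier work.

### 1.2 Contributions

- **A short proof of global existence.** Theorem 3.1 is [4, Thm. 4.7], with the same hypotheses and conclusion. Its proof consists of one differentiation and the standard continuation criterion, which [4] also uses.
- **Two by-products.** The same identity gives the exact asymptotics of every trajectory (Corollary 3.2). Its matrix form gives a global existence result in higher dimensions (Proposition 4.1). Neither is needed for Theorem 3.1.

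### 1.3 Structure

Section 2 sets up the flow. Section 3 proves the theorem and draws its consequences. Section 4 explains the identity in matrix terms.

## 2 Preliminaries

### 2.1 The flow on the double cone

Let
$$C:=\{x\in\mathbb R^3\mid x_3^2=x_1^2+x_2^2\},\qquad f(x):=\tfrac12\|x-x^*\|^2,\qquad x^*:=(-1,0,-1).$$
Write $P_{T_C(x)}$ for the projection onto the tangent cone to $C$ at $x$. The continuous-time model of P²GD and the stationarity measure are
$$\dot x=P_{T_C(x)}(-\nabla f(x)),\qquad s(x):=\|P_{T_C(x)}(-\nabla f(x))\|.$$
Away from the apex $0$, this is the Riemannian gradient flow of $f$ on a smooth surface.

Parameterize the upper nappe by $x=z(\cos\theta,\sin\theta,1)$ with $z>0$. The induced metric is $z^2d\theta^2+2\,dz^2$, and $f=z^2+z(1+\cos\theta)+1$. Thus $\dot\theta=-z^{-2}\partial_\theta f$ and $\dot z=-\frac12\partial_zf$, which is the system of [3], [4]:
$$\dot\theta=\frac{\sin\theta}{z},\qquad \dot z=-z-\cos^2\frac\theta2,\qquad(\theta,z)\in U:=(0,2\pi)\times(0,+\infty).\tag{2.1}$$
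The ray $\theta=0$ has to be left out: on it, $\dot z=-z-1$ and the apex is reached in finite time.

### 2.2 Maximal solutions

We use the following textbook fact [7, Thm. 9.12 and Lemma 9.19].

**Continuation criterion.** A smooth vector field on a smooth manifold $M$, for example an open subset of $\mathbb R^2$, has a unique maximal forward solution $\gamma:[0,t_+)\to M$ from each initial point. If $t_+<+\infty$, then $\gamma([0,t_+))$ is not contained in any compact subset of $M$.

## 3 Global existence

### 3.1 The main theorem

**Theorem 3.1.** *For every $(\theta_0,z_0)\in U$, the maximal solution of (2.1) starting at $(\theta_0,z_0)$ has $t_+=+\infty$, and $z(t)>0$ for all $t\ge0$.*

*Proof.* Since $\sin\theta=2\sin\frac\theta2\cos\frac\theta2$,
$$\frac{d}{dt}\Big(z\sin\frac\theta2\Big)=-\Big(z+\cos^2\frac\theta2\Big)\sin\frac\theta2+\frac12\cos\frac\theta2\,\sin\theta=-z\sin\frac\theta2 .$$
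Hence, on $[0,t_+)$,
$$z(t)\sin\frac{\theta(t)}2=c\,e^{-t},\qquad c:=z_0\sin\frac{\theta_0}2>0.\tag{3.1}$$
Also $z(t)\le z_0$, because $\dot z<0$. If $t_+$ were finite, the solution would stay in the compact set
$$\Big\{(\theta,z)\in[0,2\pi]\times[0,z_0]\ \Big|\ z\sin\frac\theta2\ge c\,e^{-t_+}\Big\}.$$
This set lies in $U$, since $z\sin\frac\theta2$ vanishes when $z=0$ or $\theta\in\{0,2\pi\}$. That contradicts the continuation criterion. So $t_+=+\infty$, and (3.1) gives $z(t)\ge ce^{-t}>0$. $\square$

### 3.2 Implication for the apocalypse

**Corollary 3.2** (Exact rate). *Every solution of (2.1) satisfies*
$$z_0\sin\frac{\theta_0}2\;e^{-t}\le z(t)\le z_0\,e^{-t}\qquad\text{for all }t\ge0.\tag{3.2}$$
*As $t\to+\infty$, we have $e^tz(t)\to z_0\sin\frac{\theta_0}2$ and $\theta(t)\to\pi$. Moreover, $x(t)\to0$ and $s(x(t))\to0$, whereas $s(0)=\sqrt2$.*

*Proof.* Set $y:=e^tz$. By (3.1), $y=c/\sin\frac\theta2\ge c$, and by (2.1),
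$$\dot y=-e^t\cos^2\frac\theta2=-e^t\Big(1-\frac{c^2}{y^2}\Big)\le0 .$$
This proves (3.2) and shows that $y$ has a limit $\ell\ge c$. If $\ell>c$, then $\dot y\le-(1-c^2/\ell^2)<0$ for all $t\ge 0$, which is incompatible with $y\ge c$. Hence $y\to c$, so $\sin\frac\theta2\to1$ and $\theta\to\pi$. It follows that $\|x\|=\sqrt2\,z\to0$ and
$$s(x)^2=z^2\dot\theta^2+2\dot z^2=\sin^2\theta+2\Big(z+\cos^2\frac\theta2\Big)^2\longrightarrow0 .$$
Finally, $-\nabla f(0)=x^*\in C=T_C(0)$, so $s(0)=\|x^*\|=\sqrt2$. $\square$

Sampling any solution of (2.1) at times $t_k\to+\infty$ therefore produces an apocalypse in the sense of [2, Def. 2.7]. The upper bound in (3.2) is already in [4]. The explicit lower bound of [4, Prop. 4.4] eventually becomes negative when $\sin(\theta_0/2)<1/e$, whereas the one in (3.2) is positive and asymptotically exact for every $\theta_0\in(0,2\pi)$.

## 4 Higher-dimensional generalization

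Let $S(n)$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm, and let $1\le r<n$. The matrices of rank $r$ form a smooth embedded submanifold $S_r(n)$, whose tangent space at $X$ is $\{\Delta X+X\Delta^\top\mid\Delta\in\mathbb R^{n\times n}\}$ [8, Ch. 5]. Its normal space is therefore $\{N\in S(n)\mid XN=0\}$.

Fix $A\in S(n)$ and consider the gradient flow of $\frac12\|X-A\|_F^2$ on $S_r(n)$. Since $\dot X$ differs from $A-X$ by a normal vector,
$$X\dot X=X(A-X).\tag{4.1}$$

**Proposition 4.1.** *Let $X:[0,t_+)\to S_r(n)$ be the maximal solution of this flow starting at $X_0$.*

1. *For every $v\in\ker A$, we have $\|X(t)v\|=e^{-t}\|X_0v\|$.*
2. *If $\operatorname{im}X_0\cap\operatorname{im}A=\{0\}$, then $t_+=+\infty$.*
3. *If in addition $X_0\succeq0$ and $A\preceq0$, then $\|X(t)\|_F\le e^{-t}\|X_0\|_F$ for all $t\ge0$.*

*Proof.* *Part 1.* By (4.1) and $Av=0$,
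$$\tfrac12\tfrac{d}{dt}\|Xv\|^2=v^\top X\dot Xv=-\|Xv\|^2 .$$

*Part 2.* Let $Q$ be the orthogonal projector onto $\ker A$. Its kernel is $\operatorname{im}A$, so $Q$ is injective on $\operatorname{im}X_0$, and $X_0Q=(QX_0)^\top$ has rank $r$. By Part 1, $X(t)Q$ and $e^{-t}X_0Q$ have the same singular values. Writing $\sigma_r$ for the $r$th largest one and $\delta:=\sigma_r(X_0Q)>0$, we get
$$\sigma_r(X(t))\ge\sigma_r(X(t)Q)=\delta e^{-t}.$$
The objective does not increase along the flow. If $t_+$ were finite, the solution would thus stay in
$$\{Y\in S(n)\mid\operatorname{rank}Y\le r,\ \ \sigma_r(Y)\ge\delta e^{-t_+},\ \ \|Y-A\|_F\le\|X_0-A\|_F\}.$$
This is a compact subset of $S_r(n)$, which contradicts the continuation criterion.

*Part 3.* The eigenvalues of $X(t)$ are continuous in $t$ and its rank is constant, so $X(t)\succeq0$ and $\operatorname{tr}(X(t)A)\le0$. Taking the trace in (4.1) gives $\frac12\frac{d}{dt}\|X\|_F^2\le-\|X\|_F^2$, and the bound follows by integration. $\square$

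To recover (3.1), identify $C$ with the singular matrices in $S(2)$ through the isometry used in [4],
$$\varphi(x):=\frac1{\sqrt2}\begin{pmatrix}x_3-x_1&x_2\\x_2&x_3+x_1\end{pmatrix}.$$
The kernel of the target $\varphi(x^*)=\operatorname{diag}(0,-\sqrt2)$ is spanned by $e_1$, and $\|\varphi(x)e_1\|=\sqrt2\,z\sin\frac\theta2$. So (3.1) is Part 1 with $v=e_1$.

Now suppose that $A\preceq0$ and $r+\operatorname{rank}A\le n$. If $X_0=GG^\top$ with $G\in\mathbb R^{n\times r}$ standard Gaussian, then $QG$ almost surely has rank $r$, so all the hypotheses of Proposition 4.1 hold. The flow is then almost surely global and converges to the origin.

## Conclusion

Global existence on the double cone follows from the exact exponential decay of $z\sin(\theta/2)$, a quantity that vanishes on the whole boundary of $U$. In matrix terms, it measures the action of $X$ on the kernel of the target, which is why the argument extends to higher dimensions. All of these results concern the continuous-time flow. The vector field (2.1) is unbounded near $z=0$, so they do not by themselves determine the limit of P²GD at a fixed positive step size.
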